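# SHARP CONDITIONS FOR THE HSS-LIKE SADDLE POINT ITERATION TO CONVERGE FOR EVERY SKEW-HERMITIAN PART

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HSS-like (Uzawa–HSS) iteration with exact inner solves is studied for saddle point problems with a positive definite (1,1) block $A=H+S$ and a constraint block $B$ of full row rank. Let $\alpha$ be the shift, $Q$ the Hermitian positive definite matrix of the multiplier step, and $G=B^*Q^{-1}B$. We prove that the iteration converges for every skew-Hermitian part $S$ if and only if $4\alpha H-HG-GH$ is positive definite. Given bounds $\gamma_1I\preceq H\preceq\gamma_2I$ and $\|S\|_2\le s$, the largest bound on $\|G\|_2$ that guarantees convergence is found exactly when $\alpha\le\max\{\sqrt{\gamma_1\gamma_2},s\}$, and up to absolute constants otherwise. Under the matrix condition above, we also determine the worst-case gap between the spectral radius and one up to absolute constants.

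*Mathematics subject classification:* 65F10, 65F08, 65F50.

*Key words:* Saddle point problem, HSS-like splitting, Uzawa–HSS method, Necessary and sufficient condition, Convergence rate.

## 1. Introduction

This paper is concerned with the saddle point system

$$\mathcal A\mathbf x=\begin{bmatrix}A&B^*\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}=\mathbf b.\tag{1.1}$$

Here $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part $H=(A+A^*)/2$ and the skew-Hermitian part $S=(A-A^*)/2$, and $B\in\mathbb C^{m\times n}$ has rank $m\ge1$. Linearized incompressible flow is a typical source of such systems; see the survey [5]. Available stationary solvers for saddle point problems include Uzawa-type methods [3, 6], relaxation methods [2] and methods built on matrix splittings [4, 10].

The Hermitian and skew-Hermitian splitting (HSS) iteration is due to Bai, Golub and Ng [1]. It converges for every shift $\alpha>0$, whatever $S$ may be. In [12], Liu, Chen and Song combined one HSS step for $x$ with an Uzawa step for $y$, preconditioned by a Hermitian positive definite matrix $Q$. Their main theorem [12, Theorem 2.1] reads as follows. For an eigenvector $(u^*,v^*)^*$ of the iteration matrix with $u^*u=1$, write $u^*Au=a+bi$, $u^*HSu=c+di$ and $u^*B^*Q^{-1}Bu=e$. The iteration converges if every such eigenvector satisfies

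$$a\alpha^2+ac+bd>0,\qquad 0\le e<\frac{2a\alpha(a\alpha^2+ac+bd)}{a^2\alpha^2+d^2}.\tag{1.2}$$

Yang and Wu [16] studied the same scheme under the name Uzawa–HSS, and Yang, Li and Wu [15] treated singular problems. Related Uzawa-type splitting methods were developed by Cao and Yi [7], Dou, Yang and Wu [8], and Li and Ma [11]. To our knowledge, the published convergence conditions for the scheme of [12, 16] all come from a scalar quadratic equation attached to an eigenvector, as (1.2) does. Condition (1.2) involves unknown eigenvectors, is not necessary (Example 5.1), and gives no rate. It also leaves open when the scheme inherits from HSS the property of converging for every $S$.

In this paper we settle that question. In Section 2 we show that, with $G=B^*Q^{-1}B$, the iteration converges for every $S$ exactly when

$$HG+GH\prec4\alpha H.\tag{1.3}$$

The condition is necessary even if only matrices $S$ of rank at most two and norm at most $\alpha$ are admitted. In Section 3 we study the largest safe value of $\|G\|_2$ when only bounds on the spectrum of $H$ and on $\|S\|_2$ are known. It is obtained in closed form for all shifts up to the classical HSS shift, and up to absolute constants for larger ones. Section 4 gives, under (1.3), a convergence rate of the best possible order and a consequence for GMRES. Examples and conclusions are in Section 5.

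## 2. Convergence of the HSS-like Iteration Method

Throughout, $H$ and $Q$ are Hermitian positive definite, $B$ has full row rank, $\alpha>0$ and $G=B^*Q^{-1}B$. We write $\|\cdot\|$ for the 2-norm, $\|z\|_X^2=z^*Xz$, and $\prec,\preceq$ for the Loewner order. Put

$$M_\alpha=\frac1{2\alpha}(\alpha I+H)(\alpha I+S),\qquad N_\alpha=\frac1{2\alpha}(\alpha I-H)(\alpha I-S),$$

so that $A=M_\alpha-N_\alpha$. The method of [12] is

$$\begin{cases}x_{k+1}=x_k+M_\alpha^{-1}(f-Ax_k-B^*y_k),\\ y_{k+1}=y_k+Q^{-1}(Bx_{k+1}+g).\end{cases}\tag{2.1}$$

Its iteration matrix is

$$\mathcal T_\alpha=\mathcal M_\alpha^{-1}\begin{bmatrix}N_\alpha&-B^*\\0&Q\end{bmatrix},\qquad \mathcal M_\alpha=\begin{bmatrix}M_\alpha&0\\-B&Q\end{bmatrix},$$

and convergence means $\rho(\mathcal T_\alpha)<1$.

Replacing $(A,B,Q,\alpha)$ by $(A/\alpha,B/\alpha,Q/\alpha,1)$ leaves $\mathcal T_\alpha$ unchanged and divides $H,S,G$ by $\alpha$. All our theorems are invariant under this scaling. **In the lemmas and proofs we therefore take $\alpha=1$**, and we write

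$$\mathcal T=\mathcal T_1,\qquad C=(2Q)^{-1/2}B,\qquad \Gamma=C^*C=\tfrac12G,\qquad W=I-\Gamma .$$

Condition (1.3) then reads $HW+WH\succ0$.

Let $\mathcal T$ map $(u,v)$ to $(u',v')$. With the HSS half step $w$, this means

$$(I+H)w=(I-S)u-B^*v,\qquad (I+S)u'=(I-H)w-B^*v,\qquad v'=v+Q^{-1}Bu'.\tag{2.2}$$

Define

$$q=(2Q)^{1/2}v-Cu,\qquad r=Su+C^*q=Su+B^*v-\Gamma u,$$

and define $q',r'$ from $(u',v')$ in the same way. Since $B^*v'=B^*v+2\Gamma u'$ and $(2Q)^{1/2}v'=(2Q)^{1/2}v+2Cu'$, (2.2) gives

$$Wu-r=(I+H)w,\qquad Wu'+r'=(I-H)w,\qquad q'-Cu'=q+Cu.\tag{2.3}$$

We need three lemmas. The first is an exact energy identity. For $B=0$ and $v=0$ the energy would reduce to $\|(I+S)u\|^2$, the square of the norm used for HSS in [1].

**Lemma 2.1.** *Let $W\succ0$, and put*

$$E(u,v)=\|u\|^2+\|q\|^2+\|r\|_{W^{-1}}^2,\qquad D(w)=\operatorname{Re}(w^*W^{-1}Hw).$$

*Then $E$ is a positive definite Hermitian form, and*

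$$E(u,v)-E(u',v')=4D(w)=2\,(W^{-1}w)^*(HW+WH)(W^{-1}w).\tag{2.4}$$

*Proof.* If $E(u,v)=0$, then $u=0$ and $q=0$, so $v=0$. As $S$ is skew-Hermitian, $\operatorname{Re}(u^*r)=\operatorname{Re}((Cu)^*q)$. Also $u^*Wu+\|Cu\|^2=\|u\|^2$. Expanding the squares, we find that the cross terms cancel and

$$E(u,v)=\|Wu-r\|_{W^{-1}}^2+\|q+Cu\|^2=\|Wu+r\|_{W^{-1}}^2+\|q-Cu\|^2 .$$

Use the first expression for $(u,v)$ and the second for $(u',v')$. By (2.3),

$$E(u,v)-E(u',v')=\|(I+H)w\|_{W^{-1}}^2-\|(I-H)w\|_{W^{-1}}^2=4D(w).$$

The last equality in (2.4) follows from $W^{-1}H+HW^{-1}=W^{-1}(HW+WH)W^{-1}$. □

For $\lambda\in\mathbb C$ let $\lambda_\pm=(\lambda\pm1)/2$, so that $\lambda_+^2-\lambda_-^2=\lambda$, and let

$$F(\lambda)=(\lambda_+I+\lambda_-H)(\lambda_+I+\lambda_-S)-\lambda W.$$

The facts $\lambda\ne1$ and $u\neq0$ in the next lemma are already in [12].

**Lemma 2.2.** *A number $\lambda$ is an eigenvalue of $\mathcal T$ if and only if $\lambda\ne1$ and $F(\lambda)$ is singular. A corresponding eigenvector $(u,v)$ satisfies $u\ne0$, $F(\lambda)u=0$ and*

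$$w=\lambda_+u+\lambda_-Su,\quad \lambda Wu=\lambda_+w+\lambda_-Hw,\quad \lambda r=-\lambda_-w-\lambda_+Hw,\quad \lambda_-q=\lambda_+Cu.\tag{2.5}$$

*Proof.* The eigenvalue equations are

$$[\lambda_-(I+HS)+\lambda_+A]u+B^*v=0,\qquad 2\lambda_-Qv=\lambda Bu.$$

For $\lambda=1$ they give $Bu=0$ and $u^*Au=0$, hence $u=0$ and $v=0$. For $\lambda\ne1$ the second equation determines $v$ from $u$, and $\lambda_-B^*v=\lambda\Gamma u$. The first equation, multiplied by $\lambda_-$, then becomes $F(\lambda)u=0$.

The first two equations of (2.2) give $2w=(I-S)u+(I+S)u'$. Putting $(u',v')=\lambda(u,v)$ here and in (2.3) yields (2.5). □

The third lemma is a standard structured mapping result.

**Lemma 2.3.** (cf. [13]) *If $u\neq0$ and $u^*z$ is real, there is a Hermitian matrix $X$ of rank at most two with $Xu=z$ and $\|X\|=\|z\|/\|u\|$.*

*Proof.* We may take $\|u\|=1$. Let $\sigma=u^*z$ and $\eta=\|z-\sigma u\|$. If $\eta=0$, take $X=\sigma uu^*$. Otherwise let $p=(z-\sigma u)/\eta$ and $X=\sigma(uu^*-pp^*)+\eta(pu^*+up^*)$. □

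**Theorem 2.1.** *Let $H$ and $Q$ be Hermitian positive definite, let $B$ have full row rank, and let $\alpha>0$ and $G=B^*Q^{-1}B$. The following statements are equivalent.*

(i) *$HG+GH\prec4\alpha H$.*

(ii) *The iteration (2.1) with $A=H+S$ converges for every skew-Hermitian $S$.*

(iii) *It converges for every skew-Hermitian $S\in\mathbb C^{n\times n}$ with $\operatorname{rank}S\le2$ and $\|S\|\le\alpha$.*

*If $H,B,Q$ are real, they are also equivalent to the following.*

(iv) *It converges for every real skew-symmetric $S$.*

*Proof.* Assume (i). Testing $HW+WH\succ0$ on the eigenvectors of $W$ shows that $W\succ0$. Let $\lambda\ne0$ be an eigenvalue of $\mathcal T$. Since $\lambda Wu\ne0$, (2.5) gives $w\ne0$. By (2.4),

$$(1-|\lambda|^2)E(u,v)=4D(w)>0 .\tag{2.6}$$

This proves (ii), which contains (iii) and (iv).

Now assume that (i) fails. We construct an $S$ for which the iteration does not converge.

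Suppose first that $W$ is not positive definite, and take $S=0$. For real $\lambda$ the matrix $F(\lambda)$ is Hermitian. We have $F(-1)=W$, and $F(\lambda)/\lambda^2\to(I+H)/4\succ0$ as $\lambda\to-\infty$. Hence $F(\lambda)$ is singular for some $\lambda\le-1$, and both (iii) and (iv) fail.

Suppose next that $W\succ0$. The form $D$ is positive at an eigenvector of $W$ and nonpositive at some other nonzero vector. These two vectors are linearly independent, so $D(w)=0$ for some $w\ne0$ on the segment joining them. The number $w^*W^{-1}Hw$ is then purely imaginary. Choose $\lambda\in\{i,-i\}$ with $\lambda\,w^*W^{-1}Hw\ge0$, and put

$$u=\tfrac12W^{-1}(I+\lambda H)w\neq0 .$$

Then $w^*u$ is real, and $2w^*u\ge w^*W^{-1}w\ge\|w\|^2$ because $W\preceq I$. Thus $\|w-u\|\le\|u\|$. Lemma 2.3 provides a Hermitian $X$ of rank at most two with $Xu=w-u$ and $\|X\|\le1$. The matrix $S=X/\lambda$ is skew-Hermitian, and

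$$(I+\lambda H)(I+\lambda S)u=(I+\lambda H)w=2Wu.$$

For $\lambda=\pm i$ we have $\lambda_-=\lambda\lambda_+$ and $\lambda=2\lambda_+^2$. The last equation therefore says $F(\lambda)u=0$, and (iii) fails.

For real data, $w$ can be chosen real. Then $u=-W^{-1}Hw$ is nonzero and orthogonal to $w$, and $S=(wu^T-uw^T)/\|u\|^2$ satisfies $Su=w$. Hence $F(-1)u=HSu+Wu=0$, and (iv) fails. □

**Remark 2.1.** Condition (i) says that

$$\vartheta:=\frac1{4\alpha}\lambda_{\max}\big(H^{-1}(HG+GH)\big)<1.\tag{2.7}$$

Multiplying $Q^{-1}$ by a step length multiplies $\vartheta$ by the same factor. One Hermitian definite eigenvalue problem thus gives the exact range of step lengths that are safe for all $S$, for all shifts at once. If $H$ and $G$ commute, the condition is $\|G\|<2\alpha$.

**Remark 2.2.** The theorem extends to a rank-deficient $B\neq0$, with semi-convergence (existence of $\lim_k\mathcal T_\alpha^k$) in place of convergence. Let the columns of $U$ be an orthonormal basis of the range of $Q^{-1/2}B$. Passing to the variable $Q^{1/2}v$ shows that $\mathcal T_\alpha$ is similar to $\widetilde{\mathcal T}_\alpha\oplus I$. Here $\widetilde{\mathcal T}_\alpha$ belongs to the full-rank data $(A,U^*Q^{-1/2}B,I)$, which have the same $G$. Since $1$ is not an eigenvalue of $\widetilde{\mathcal T}_\alpha$, semi-convergence is equivalent to $\rho(\widetilde{\mathcal T}_\alpha)<1$.

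## 3. The Largest Safe Step Size

In this section we suppose that only the bounds

$$0\prec\gamma_1I\preceq H\preceq\gamma_2I,\qquad \|S\|\le s\tag{3.1}$$

are known. Let $\beta^*=\beta^*(\alpha,\gamma_1,\gamma_2,s)$ be the infimum of $\|G\|$ over all data $(A,B,Q)$, of all dimensions, that satisfy (3.1) and have $\rho(\mathcal T_\alpha)\ge1$. Thus $\|G\|<\beta^*$ guarantees convergence, and no larger number has this property. We use the notation

$$\kappa=\frac{\gamma_2}{\gamma_1},\qquad \mu=\sqrt{\gamma_1\gamma_2},\qquad \gamma=\frac{\gamma_1+\gamma_2}2,\qquad \delta=\frac{\gamma_2-\gamma_1}2,\qquad K=\frac\gamma\mu,$$

so that $\gamma^2-\delta^2=\mu^2$. For $t\ge0$ define

$$\varphi(t)=\frac{2(\alpha^4+\mu^2t^2)}{\alpha(\alpha^2+\delta t)},\qquad\text{and let}\qquad t_*=\frac{\alpha^2\delta}{\mu(\gamma+\mu)}.$$

The derivative of $\varphi$ has the sign of $\delta\mu^2t^2+2\alpha^2\mu^2t-\alpha^4\delta$. So $\varphi$ decreases on $[0,t_*]$ and increases afterwards, with

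$$\varphi(0)=2\alpha,\qquad \varphi(t_*)=\frac{4\alpha}{1+K}=\frac{8\alpha\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

Two lemmas prepare the theorem.

**Lemma 3.1.** *Let $W\succ0$ and $\rho(\mathcal T)\ge1$. Then, for some $\theta\in(0,1]$, the iteration matrix with $\theta S$ in place of $S$ has an eigenvalue $\lambda=(\tau+i)/(\tau-i)$ with $\tau\in\mathbb R$.*

*Proof.* Consider first $S=0$. Then $-1$ is not an eigenvalue, since $F(-1)=W$. For an eigenvalue $\lambda$ put $\zeta=\lambda_-/\lambda_+\neq0$. The equation $u^*F(\lambda)u=0$ becomes

$$\zeta\,u^*Wu+u^*Hu+\zeta^{-1}u^*\Gamma u=0.$$

Taking real parts gives $\operatorname{Re}\zeta<0$, that is, $|\lambda|<1$. By continuity, the spectral radius equals one for some $\theta\in(0,1]$. The number $1$ is never an eigenvalue, and every other point of the unit circle has the stated form. □

For $\lambda=(\tau+i)/(\tau-i)$, the equation $F(\lambda)u=0$ reads

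$$(\tau I+iH)(\tau I+iS)u=\nu^2Wu,\qquad \nu=\sqrt{1+\tau^2}.\tag{3.2}$$

Given a solution with $\|u\|=1$, set

$$p=\frac{\tau u+iSu}\nu,\quad z=\frac{u-i\tau Su}\nu,\quad \sigma=u^*(iSu),\quad \eta=\|iSu-\sigma u\|,\quad \xi=\tau+\sigma,\quad \chi=p^*z.$$

The number $\sigma$ is real, so all inner products among $u,p,z$ are real. We have $\sigma^2+\eta^2=\|Su\|^2$ and $\nu u=\tau p+z$. The pair $(p,z)$ is a real orthogonal transform of $(u,iSu)$, so the two Gram matrices have the same trace and determinant:

$$\|p\|^2+\|z\|^2=1+\sigma^2+\eta^2,\qquad \|p\|^2\|z\|^2=\eta^2+\chi^2.\tag{3.3}$$

Moreover $\xi=\nu u^*p=\tau\|p\|^2+\chi$ and $1-\tau\sigma=\nu u^*z=\tau\chi+\|z\|^2$. Consequently

$$\|p\|^2(1-\tau\sigma)=\eta^2+\chi\xi.\tag{3.4}$$

**Lemma 3.2.** *Let (3.1) and (3.2) hold with $\|u\|=1$, and let $\omega=\|\Gamma\|<1$. Then $\eta>0$, $\mu|\xi|\le\delta\eta$, and*

$$\Lambda:=\|z\|^2+\mu^2\|p\|^2\le\omega\Big(1-\tau\sigma+\sqrt{\delta^2\eta^2-\mu^2\xi^2}\Big).\tag{3.5}$$

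*Proof.* By (3.2), $\nu\Gamma u=z-iHp$. For real $t$ let $c_t=\omega(1+it)/2$. Then

$$z-i\gamma p-\nu c_tu=\nu(\Gamma-c_tI)u+i(H-\gamma I)p.$$

We have $\|H-\gamma I\|\le\delta$, and $0\preceq\Gamma\preceq\omega I$ gives $\|\Gamma-c_tI\|\le|c_t|$. As the inner products among $u,p,z$ are real, it follows that

$$\Big\|z-\frac{\nu\omega}2u\Big\|^2+\Big\|\gamma p+\frac{\nu\omega t}2u\Big\|^2\le\big(\nu|c_t|+\delta\|p\|\big)^2 .$$

Expanding, and using $\nu^2\|p\|^2=\xi^2+\eta^2$, we get

$$\Lambda\le\omega\Big(1-\tau\sigma+\delta\sqrt{\xi^2+\eta^2}\,\sqrt{1+t^2}-\gamma\xi t\Big)\qquad\text{for all }t\in\mathbb R.$$

For $k_1\ge0$, the infimum over $t$ of $k_1\sqrt{1+t^2}-k_2t$ is $\sqrt{k_1^2-k_2^2}$ if $k_1\ge|k_2|$, and $-\infty$ otherwise. Here $k_1^2-k_2^2=\delta^2\eta^2-\mu^2\xi^2$. This proves $\mu|\xi|\le\delta\eta$ and (3.5).

If $\eta=0$, then $\xi=0$ and $p=0$. Now (3.2) gives $Wu=0$, contrary to $\omega<1$. □

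**Theorem 3.1.** *Let $\alpha>0$, $0<\gamma_1\le\gamma_2$ and $s\ge0$.*

(a) *We always have $\varphi(t_*)\le\beta^*\le\varphi(\min\{s,t_*\})$. If $s\ge\min\{\alpha,t_*\}$, then*

$$\beta^*=\frac{8\alpha\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

(b) *If $\alpha\le\sqrt{\gamma_1\gamma_2}$, then $\beta^*=\varphi(\min\{s,t_*\})$ for every $s$.*

(c) *If $\alpha\ge\sqrt{\gamma_1\gamma_2}$, then $\Psi/3\le\beta^*\le40\Psi$, where*

$$\Psi=\frac\alpha K+\frac\mu L+\frac\alpha{L^2},\qquad L=\sqrt{1+K^2s^2/\alpha^2}.$$

*Proof.* Let $\alpha=1$. We prove the lower bounds first. None of them exceeds $2$, so we need only consider nonconvergent data with $\|G\|=2\omega<2$. By Lemma 3.1 we may replace $S$ by $\theta S$, which preserves (3.1), and then apply Lemma 3.2.

*Lower bound in (a).* Multiply (3.5) by $\|p\|^2$ and use (3.3), (3.4) and the Cauchy–Schwarz inequality:

$$\eta^2+\chi^2+\mu^2\|p\|^4\le\omega\Big(\eta^2+\chi\xi+\|p\|^2\sqrt{\delta^2\eta^2-\mu^2\xi^2}\Big)\le\omega\Big(\eta^2+\delta\eta\sqrt{\|p\|^4+\chi^2/\mu^2}\Big).$$

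With $t_1=\eta^{-1}\sqrt{\|p\|^4+\chi^2/\mu^2}$, this is $1+\mu^2t_1^2\le\omega(1+\delta t_1)$. Hence

$$\|G\|\ge\varphi(t_1)\ge\varphi(t_*).\tag{3.6}$$

*Lower bound in (b).* Here $\mu\ge1$. It suffices to find $t\in[0,s]$ with $\|G\|\ge\varphi(t)$. If $\|p\|\le\eta$, then by (3.3)

$$\eta^2(1+t_1^2)\le\eta^2+\chi^2+\|p\|^4=\|p\|^2(\|z\|^2+\|p\|^2)\le\eta^2(1+s^2).$$

So $t_1\le s$, and (3.6) applies.

If $\|p\|>\eta$, then

$$\Lambda=1+\sigma^2+\eta^2+(\mu^2-1)\|p\|^2\ge1+\sigma^2+\mu^2\eta^2.$$

Also $1-\tau\sigma=1+\sigma^2-\sigma\xi$, and by the Cauchy–Schwarz inequality

$$-\sigma\xi+\sqrt{\delta^2\eta^2-\mu^2\xi^2}\le\delta\eta\sqrt{1+\sigma^2/\mu^2}\le\delta\eta\sqrt{1+\sigma^2}.$$

Dividing (3.5) by $1+\sigma^2$ therefore gives $\|G\|\ge\varphi(t)$ with $t=\eta/\sqrt{1+\sigma^2}\le s$.

*Lower bound in (c).* Here $\mu\le1$, so $\Lambda\ge\mu^2$ by (3.3). We have $|\tau|\le|\sigma|+\delta\eta/\mu\le Ks$, and hence $\nu\le L$. It follows that

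$$1-\tau\sigma=\nu u^*z\le L\sqrt\Lambda,\qquad \delta\eta\le\mu Ks\le L\sqrt\Lambda .$$

Thus (3.5) gives $\sqrt\Lambda\le2\omega L$, and in particular $\mu/L\le2\omega$. By (3.6), $1/K\le2/(1+K)\le\omega$. Finally,

$$1\le|\tau\sigma|+L\sqrt\Lambda\le Ks^2+2\omega L^2\le L^2/K+2\omega L^2\le3\omega L^2 .$$

Adding the three estimates yields $\Psi\le6\omega=3\|G\|$.

*Upper bounds in (a) and (b).* For $t\ge0$ take

$$H=\begin{bmatrix}\gamma&\delta\\\delta&\gamma\end{bmatrix},\qquad S=\begin{bmatrix}0&t\\-t&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=\frac1{\varphi(t)}.$$

The eigenvalues of $H$ are $\gamma_1,\gamma_2$, and $\|S\|=t$, $\|G\|=\varphi(t)$. Moreover

$$\det F(-1)=\det(HS+W)=1+\mu^2t^2-\tfrac12\varphi(t)(1+\delta t)=0.$$

The choice $t=\min\{s,t_*\}$ gives $\beta^*\le\varphi(\min\{s,t_*\})$.

For $t=t_*$, these matrices $H,B,Q$ violate statement (ii) of Theorem 2.1. They therefore violate (iii), so convergence fails for some $S$ with $\|S\|\le1$. Hence $\beta^*\le\varphi(t_*)$ also when $s\ge1$.

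*Upper bound in (c).* Since $\beta^*\le2$, we may assume $\Psi<1/20$. Then $K>20$ and $L^2>20$, so $(Ks)^2\ge\frac45L^2$. Put

$$\varepsilon=\min\big\{s,\max\{\mu/2,K^{-1/2}\}\big\}\in(0,\tfrac12],\qquad h=\frac{2\mu}K,\qquad t=\max\Big\{\sqrt{\frac h\varepsilon},\ \frac2{K\varepsilon}\Big\}.$$

If $\varepsilon=s$, then $t^2\le\max\{\sqrt5\,\mu/L,\ 5/L^2\}$. Otherwise $t^2\le4/K$. In both cases $t^2\le5\Psi<1$. Next put

$$j=\frac h{t\varepsilon},\qquad k=\min\{\mu,(1+t^2)\varepsilon\},\qquad \ell=(1+t^2)\varepsilon-k\ge0 .$$

From $t\varepsilon\le1$ and the definition of $t$ we get $h\le j\le\min\{\mu,t\}$. If $\varepsilon\le\mu/2$, then $\ell=0$. Otherwise $\ell\le2\varepsilon\le2K^{-1/2}$. So $\ell^2\le4/K$.

Define

$$H=\begin{bmatrix}h&j-ik\\j+ik&2\gamma-h\end{bmatrix},\qquad u=\begin{bmatrix}1\\-t\varepsilon\end{bmatrix},\qquad B^*=\begin{bmatrix}t-ih\\-\ell-ij\end{bmatrix},\qquad Q=\frac{(1+t^2)(1+\varepsilon\ell)}2 .$$

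Since $2\gamma h=4\mu^2$, we have $\|H-\gamma I\|^2=\gamma^2-4\mu^2+h^2+j^2+k^2\le\delta^2$. By Lemma 2.3 there is a skew-Hermitian $S$ with $iSu=(0,\varepsilon)^T$ and $\|S\|\le\varepsilon\le s$. Thus (3.1) holds.

We compute $(I+itS)u=(1,0)^T$ and $Bu=t(1+\varepsilon\ell)$. Therefore

$$(1+t^2)u-(I+itH)(I+itS)u=tB^*=(1+t^2)\Gamma u .$$

This is (3.2) with $\tau=1/t$, so $\mathcal T$ has an eigenvalue of modulus one. Finally,

$$\|G\|\le2(t^2+h^2+j^2+\ell^2)\le2(3t^2+4/K)\le38\Psi .\qquad\square$$

**Remark 3.1.** The lower bound in (a) can also be deduced from Theorem 2.1 and Strang's work on Jordan products [14]. By that work, positive definite $H,W$ satisfy $HW+WH\succ0$ whenever $(\sqrt{\operatorname{cond}H}-1)(\sqrt{\operatorname{cond}W}-1)<2$. Parts (b) and (c) go beyond (1.3), since they use the bound on $S$. Part (b) includes the shift $\alpha=\sqrt{\gamma_1\gamma_2}$ recommended in [1].

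**Remark 3.2.** The number $\beta^*$ is unchanged if only real data are admitted. Indeed, replacing each matrix $Z$ by $\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}$ preserves (3.1), $\|G\|$ and $\rho(\mathcal T_\alpha)$.

## 4. Convergence Rate and Krylov Subspace Acceleration

We now use the energy identity to bound the spectral radius. Let $\alpha=1$ and $W\succ0$. For an eigenvector of $\mathcal T$ with eigenvalue $\lambda\ne0$, put

$$w_1=\lambda^{-1}W^{-1}w,\qquad w_2=\lambda^{-1}W^{-1}Hw.$$

Then (2.5) and $\lambda=\lambda_+^2-\lambda_-^2$ give

$$u=\lambda_+w_1+\lambda_-w_2,\qquad W^{-1}r=-\lambda_-w_1-\lambda_+w_2,\tag{4.1}$$

$$\lambda_-Su=w-\lambda_+u=-(\lambda_-^2W+\lambda_+^2\Gamma)w_1-\lambda_+\lambda_-w_2.\tag{4.2}$$

**Theorem 4.1.** *Let (3.1) hold, and let the number $\vartheta$ in (2.7) be less than one. Put*

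$$\beta=\lambda_{\min}(Q^{-1}BB^*),\qquad \Omega=\frac\alpha{\gamma_1}+\frac1\beta\Big(\gamma_2+\frac{s^2}{\gamma_1}\Big).$$

*Then*

$$1-\rho(\mathcal T_\alpha)^2\ge\frac{1-\vartheta}{5\,\Omega}.\tag{4.3}$$

*Conversely, for all $\alpha>0$, $0<\gamma_1\le\gamma_2$, $s\ge0$, $0<\vartheta<1$ and $0<\beta\le2\alpha\vartheta$, there are data with these parameters for which $1-\rho(\mathcal T_\alpha)^2\le10/\Omega$. Thus, when $\vartheta$ is bounded away from one, say $\vartheta\le1/2$, the worst-case gap is $1/\Omega$ up to absolute constants.*

*Proof.* Let $\alpha=1$, and let $\lambda\ne0$ be an eigenvalue. By Theorem 2.1 and its proof, $W\succ0$ and $|\lambda|<1$. Hence $\beta<2$ and $|\lambda_+|^2+|\lambda_-|^2\le1$.

By (2.7), $HW+WH\succeq2(1-\vartheta)H$. Congruence with $H^{-1}$ gives $WH^{-1}+H^{-1}W\succeq2(1-\vartheta)H^{-1}$. Also

$$|\lambda|^{-2}D(w)=\operatorname{Re}(w_1^*HWw_1)=\operatorname{Re}(w_2^*WH^{-1}w_2).$$

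Scale the eigenvector so that $D(w)=(1-\vartheta)|\lambda|^2$. Then

$$\|w_1\|^2\le1/\gamma_1,\qquad \|w_2\|^2\le\gamma_2.\tag{4.4}$$

We estimate the terms of $E(u,v)$. By (4.1), $u-W^{-1}r=\lambda(w_1+w_2)$ and $u+W^{-1}r=w_1-w_2$. The parallelogram law and $W\preceq I$ give

$$\|u\|^2+\|r\|_{W^{-1}}^2\le\|u\|^2+\|W^{-1}r\|^2\le\|w_1\|^2+\|w_2\|^2.\tag{4.5}$$

Next, $\|Su\|\le s\|w_1\|+\|w_2\|$. This follows from (4.1) if $s|\lambda_-|\le1$, and from (4.2) divided by $\lambda_-$ if $s|\lambda_-|>1$. Since $C^*q=r-Su$, we obtain from (4.1)

$$\|C^*q\|\le|\lambda_-|\,\|w_1\|+R,\qquad R=s\|w_1\|+2\|w_2\|.\tag{4.6}$$

The last relation in (2.5) gives $|\lambda_-|\,\|q\|^2\le\|u\|\,\|C^*q\|$. Also $\|C^*q\|\ge\sqrt{\beta/2}\,\|q\|$. If $q\neq0$, multiplying (4.6) by $\|q\|^2/\|C^*q\|$ yields

$$\|q\|^2\le\|w_1\|\,\|u\|+\sqrt{2/\beta}\,R\,\|q\|\le\|w_1\|\,\|u\|+\frac{R^2}\beta+\frac{\|q\|^2}2 .$$

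So in all cases $\|q\|^2\le\|w_1\|^2+\|u\|^2+2R^2/\beta$. Combining this with $R^2\le5(s^2\|w_1\|^2+\|w_2\|^2)$, (4.4), (4.5) and $\beta<2$, we find

$$E(u,v)\le3\|w_1\|^2+2\|w_2\|^2+\frac{10}\beta\big(s^2\|w_1\|^2+\|w_2\|^2\big)\le14\,\Omega .$$

Now (2.6) gives $14\Omega(1-|\lambda|^2)\ge4(1-\vartheta)|\lambda|^2$. Therefore $1-|\lambda|^2\ge4(1-\vartheta)/(14\Omega+4)$. As $\Omega\ge1/\gamma_1+\gamma_1/2>1$, this proves (4.3).

For the converse take

$$A=\operatorname{diag}(\gamma_1+is,\gamma_2,\gamma_2),\qquad B=I_3,\qquad Q^{-1}=\operatorname{diag}(\beta,\beta,2\vartheta),$$

and write $\rho=\rho(\mathcal T)<1$. The problem splits into three scalar problems. Consider one of the first two, with entries $A_0,M_0,N_0$ and $h=\operatorname{Re}A_0$. Its eigenvalues $\lambda_1,\lambda_2$ solve

$$(\lambda-1)(\lambda M_0-N_0)+\beta\lambda=0.$$

Thus $\rho^2\ge|\lambda_1\lambda_2|=|1-h|/(1+h)\ge1-2h$.

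The numbers $\zeta_l=1/(1-\lambda_l)$ solve $\beta\zeta^2-(A_0+\beta)\zeta+M_0=0$, so $\zeta_1+\zeta_2=1+A_0/\beta$. Hence

$$\frac{2h}\beta=\sum_{l=1}^2(2\operatorname{Re}\zeta_l-1)=\sum_{l=1}^2(1-|\lambda_l|^2)|\zeta_l|^2\ge(1-\rho^2)\frac{|A_0|^2}{2\beta^2}.$$

The first scalar problem gives $(1-\rho^2)/\gamma_1\le2$ and $(1-\rho^2)s^2/(\gamma_1\beta)\le4$. The second gives $(1-\rho^2)\gamma_2/\beta\le4$. Adding these, we get $(1-\rho^2)\Omega\le10$. □

**Remark 4.1.** The two bounds differ by the factor $50/(1-\vartheta)$. The sharpness of the rate announced in the abstract and the introduction therefore needs (1.3) to hold with a fixed margin, such as $\vartheta\le1/2$. We do not claim that the dependence on $\vartheta$ is sharp as $\vartheta\to1$.

Under (1.3), the eigenvalues of the preconditioned matrix $\mathcal M_\alpha^{-1}\mathcal A=I-\mathcal T_\alpha$ lie in the disk with center $1$ and radius $\sqrt{1-(1-\vartheta)/(5\Omega)}$. Lemma 2.1 also controls its field of values. Let $\langle\cdot,\cdot\rangle_E$ be the inner product belonging to $E$. Since $1$ is not an eigenvalue of $\mathcal T_\alpha$, for $\mathbf x\ne0$ we have

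$$2\operatorname{Re}\langle(I-\mathcal T_\alpha)\mathbf x,\mathbf x\rangle_E=E(\mathbf x)-E(\mathcal T_\alpha\mathbf x)+E(\mathbf x-\mathcal T_\alpha\mathbf x)>0 .$$

Restarted minimal residual methods converge for matrices with positive definite Hermitian part [9]. So under (1.3), left-preconditioned GMRES run in this inner product converges for every $S$ and every restart length.

## 5. Examples and Conclusions

We give two examples, both with $\alpha=1$, that can be checked by hand.

**Example 5.1.** Theorem 2.1 covers problems that (1.2) does not. Let

$$A=\begin{bmatrix}1&3\\-3&2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=\frac34 .$$

The matrices $H=\operatorname{diag}(1,2)$ and $G=\operatorname{diag}(4/3,0)$ satisfy (1.3), and the eigenvalues of $\mathcal T$ are $0$, $7/15$ and $2/3$. An eigenvector for $2/3$ is $u=(1,1)^T/\sqrt2$, $v=-8/(3\sqrt2)$. It has $a=3/2$, $c=-3/2$ and $b=d=0$. Thus $a\alpha^2+ac+bd=-3/4$, and (1.2) fails.

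**Example 5.2.** The radius $\alpha$ in Theorem 2.1(iii) cannot be replaced by a smaller fixed multiple of $\alpha$. For $0<\varepsilon<1/3$ let

$$H=h\begin{bmatrix}\frac12&\frac1{1+\varepsilon}\\[2pt]\frac1{1+\varepsilon}&\frac1{2\varepsilon}\end{bmatrix}\succ0,\qquad B=\begin{bmatrix}0&1\end{bmatrix},\qquad Q=\frac1{2(1-\varepsilon)},$$

where $h>0$ is chosen so that $\|H(1,-1)^T\|^2=\varepsilon$. Then $W=\operatorname{diag}(1,\varepsilon)$, and all four entries of $HW+WH$ equal $h$. So (1.3) fails.

Suppose that, for some $S$, $\mathcal T$ has an eigenvalue $\lambda=(\tau+i)/(\tau-i)$ with $\tau$ real. By (2.4), $D(w)=0$. We may therefore scale the eigenvector so that $w_1=(1,-1)^T$, and then $w_2=W^{-1}HWw_1=-Hw_1$. Since $\lambda_+=-i\tau\lambda_-$, (4.1) and (4.2) give

$$u=\lambda_-(w_2-i\tau w_1),\qquad Su=\lambda_-\big((\tau^2\Gamma-W)w_1+i\tau w_2\big).$$

Consequently

$$\frac{\|Su\|^2}{\|u\|^2}=\frac{1+((1-\varepsilon)\tau^2-\varepsilon)^2+\varepsilon\tau^2}{\varepsilon+2\tau^2}\ge\frac{\varepsilon+(1-\varepsilon)^2(1+\tau^4)-\varepsilon\tau^2}{\varepsilon+2\tau^2}\ge1-3\varepsilon .$$

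By Lemma 3.1, the iteration converges for every $S$ with $\|S\|^2<1-3\varepsilon$.

In summary, (1.3) is the weakest convergence condition for (2.1) that does not involve $S$, and Theorem 3.1 measures what is gained from a bound on $\|S\|$. These conditions are sharp over the stated classes of problems. For one particular $S$ they are sufficient only, and they need not hold whenever (1.2) does. The exact value of $\beta^*$ remains open when $\alpha>\sqrt{\gamma_1\gamma_2}$ and $0<s<\min\{\alpha,t_*\}$, where we have determined it up to absolute constants.
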